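# The price of a constant false alarm rate: Student's problem is the worst case, with application to exoplanet detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much power must be given up to obtain an exact false alarm rate in Gaussian noise of unknown covariance, when only $L$ simulated noise series are available? For the standardized periodogram of $N$ samples, the required signal energy grows like $N^{1/L}$. We prove that the unavoidable loss is never larger, to first order at small levels, than in Student's one-dimensional problem with $L$ degrees of freedom. The bound is sharp, and uniform over all $L\ge1$, dimensions, sampling schemes and signal models. For a sinusoid in noise of unknown spectrum, one simulation gives an exact false alarm rate together with the known-spectrum threshold $2\log N$.

## 1. Introduction

The search for low-mass planets by radial velocities is limited by the noise of the host star. Hydrodynamic codes can reproduce this noise, but each run takes months, so the number $L$ of simulated series is far below their length $N$.

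Sulis, Mary and Bigot [1, 2] divide the periodogram of the data by the averaged periodogram of the simulations. For even sampling, the largest of $K$ such ratios has an asymptotically constant false alarm rate (CFAR) $\alpha$, with threshold

$$\gamma=L\Big[\big(1-(1-\alpha)^{1/K}\big)^{-1/L}-1\Big]\approx L\big[(K/\alpha)^{1/L}-1\big].\tag{1}$$

A known spectrum would give $\log(K/\alpha)$. Later work treats uneven sampling by bootstrap [3]. These studies leave open how much of the loss in (1) is forced by the CFAR requirement.

In radar, exact CFAR detectors such as Kelly's [4] need $L\ge N$. In statistics, rotation tests [5, 6] and Läuter's tests [7] are exact in every dimension, and the form of the most powerful such test goes back to Lehmann and Stein [8]. Less is known about its power. Hoeffding [9] and Dobriban [10] give consistency conditions for randomization tests, the latter for subadditive statistics and with optimal rates in several models. For a linear statistic, the rotation test is Student's test [11]. Related geometric results concern the sampling of a set by a random subspace [12] and sets without orthogonal pairs [13]. We know of no sharp power bound covering all alternatives.

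The present work gives one. Let $\Lambda$ be the log-likelihood ratio available to an observer who trusts a nominal covariance, and let $\sqrt{L\tau}$ be the two-sided Student quantile of level $\alpha$. Theorem 5 shows that a test whose false alarm rate is exactly $\alpha$ for *every* covariance has, at the nominal one, power at least

$$\Pr\big(\tau\chi^2_L\le(2-o(1))\Lambda\big)-o(1)\qquad(\alpha\to0).\tag{2}$$

The errors are uniform in $L$, $N$, the covariance and the alternative. Student's problem attains the bound. Three consequences follow.

- One simulation gives consistent CFAR detection whenever $\Lambda\to\infty$.
- For fixed $L$, it suffices that $\Lambda$ be of order $\alpha^{-2/L}$, however large the search.
- For $L\sim c\log(1/\alpha)$, the worst-case requirement is $\Lambda\sim\frac c2(e^{2/c}-1)\log(1/\alpha)$, against $\log(1/\alpha)$ for known covariance. The loss vanishes when $L\gg\log(1/\alpha)$.

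The proof treats the test as the problem of locating a hidden direction. It uses Föllmer's drift [14, 15] and the link between information and filtering error [16]. The new step is to show that the quadratic variation of the filter, or a stochastic integral built from it, must point toward that direction.

Sec. 2 states the model, Sec. 3 collects distributional facts and Sec. 4 defines the tests. False alarm and detection rates are derived in Secs. 5 and 6. Sec. 7 returns to sinusoids.

## 2. Statistical model

Put $n=L+1$ and $X=[x_0,x_1,\dots,x_L]\in\mathbb R^{N\times n}$. The column $x_0$ is the observation and the others are the simulations. The columns are independent, and the hypotheses are

$$\begin{aligned}\mathcal H_0:&\quad x_0,\dots,x_L\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0\text{ arbitrary},\\ \mathcal H_1:&\quad x_0\sim Q,\quad x_1,\dots,x_L\sim\mathcal N(0,\Sigma_0).\end{aligned}$$

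Here $Q$ is any law with a density $f$ with respect to $\mathcal N(0,\Sigma_0)$, and $\Lambda=\log f(x_0)$. This includes any deterministic or random signal added to the noise, at any sampling times.

A test $\varphi(X)\in[0,1]$ is **CFAR of level $\alpha$** if $\mathbb E_\Sigma\varphi=\alpha$ under $\mathcal H_0$ for every $\Sigma$.

We write $\ell=\log(1/\alpha)$. The uniform probability on the unit sphere of $\mathbb R^n$ is $\sigma$, and coordinates are numbered $0,\dots,L$. Matrices carry the Frobenius norm and inner product.

## 3. Statistics of rotated series

### 3.1. Student's threshold

Define $\tau=\tau(L,\alpha)$ by $\Pr(\chi^2_1>\tau\chi^2_L)=\alpha$, with independent variables. If $G(x)=\sigma\{u:1-u_0^2\le x\}$, then $\alpha=G(1/(1+\tau))$.

**Lemma 1.** *Let $0<\delta\le1$.*

*(a) $G(\theta x)\le\theta^{L/2}G(x)$ for $\theta,x\in[0,1]$.*

*(b) If $A\succeq0$, $\operatorname{tr}A=1$ and $q=(1-\delta)L/2$, then $\int(1-u^\top Au)^{-q}\,d\sigma\le1/\delta$.*

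*(c) $\frac L2\log(1+\tau)\le\ell\le\frac L2\log\big(1+(1+\delta)\tau\big)+C_\delta$, where $C_\delta$ depends only on $\delta$.*

*Proof.* The density of $1-u_0^2$ is proportional to $y^{L/2-1}(1-y)^{-1/2}$. Its last factor is increasing, so rescaling $y$ gives (a). In particular $G(x)\le x^{L/2}$. This yields the left side of (c), and

$$\int(1-u_0^2)^{-q}\,d\sigma\le\frac{L/2}{L/2-q}=\frac1\delta .$$

Since $u^\top Au$ is a convex combination of squared coordinates in an orthonormal basis, Jensen's inequality gives (b).

Finally, $\Pr(\chi_1^2>t)\ge e^{-C_\delta}e^{-(1+\delta)t/2}$ for all $t\ge0$. Averaging over $t=\tau\chi^2_L$ gives the right side of (c). ∎

### 3.2. A hidden direction

In this subsection $\Sigma_0=\mathrm{Id}$ and $f$ is *regular*: smooth, bounded, with bounded derivatives and $\inf f>0$.

Under $\mathbb P$, let $U\sim\sigma$ and let $(W_s)_{0\le s\le1}$ be an independent standard Brownian motion in $\mathbb R^{N\times n}$, with filtration $(\mathcal F_s)$. Set

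$$d\mathbb Q=f(W_1U)\,d\mathbb P,\qquad \Pi=\mathrm{Id}-UU^\top .$$

Under $\mathbb Q$, the vector $W_1U$ has law $Q$. Given $U$, the process $W_s\Pi$ is a Brownian motion on the directions orthogonal to $U$, independent of $(W_sU)_s$. Thus $W_1$ is the data matrix under $\mathcal H_1$ after a random rotation.

Let $f_s(x)=\mathbb Ef(x+\sqrt{1-s}\,\xi)$ with $\xi$ standard Gaussian, and define

$$M_s(u)=f_s(W_su),\qquad Y_s=\int M_s\,d\sigma,\qquad\pi_s=M_s/Y_s,$$

$$v_s(u)=\nabla\log f_s(W_su),\qquad m_s=\int\pi_s(u)\,v_s(u)u^\top d\sigma(u).$$

Under $\mathbb Q$, $\pi_s$ is the conditional density of $U$ given $\mathcal F_s$. By optional stopping, this also holds at $\mathcal F$-stopping times. Write $v_s=v_s(U)$, and introduce three increasing processes:

$$a_s=\int_0^s|v_t|^2dt,\qquad b_s=\int_0^s\|m_t\|^2dt,\qquad c_s=\int_0^s\|v_tU^\top-m_t\|^2dt .$$

**Lemma 2.** *There is an event $\mathcal E$ with $\mathbb Q(\mathcal E)\ge1-6\exp(-\ell^{1/4})$ on which, for all $s$,*

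$$|2\log M_s(U)-a_s|\le\ell^{-1/4}a_s+2\sqrt\ell,$$

*and the same inequality holds for the pairs $(Y_s,b_s)$ and $(\pi_s(U),c_s)$.*

*Proof.* Itô's formula gives $dM_s(u)=M_s(u)\langle v_s(u)u^\top,dW_s\rangle$ and $dY_s=Y_s\langle m_s,dW_s\rangle$, with $M_0=Y_0=1$. By Girsanov's theorem,

$$B_s=W_s-\int_0^sv_tU^\top dt\qquad\text{and}\qquad B'_s=W_s-\int_0^sm_t\,dt$$

are $\mathbb Q$-Brownian motions, the first for the filtration of $(U,W)$ and the second for $(\mathcal F_s)$. Hence

$$\log M_s(U)=\frac{a_s}2+\int_0^s\langle vU^\top,dB\rangle,\qquad\log Y_s=\frac{b_s}2+\int_0^s\langle m,dB'\rangle,$$

and, by subtraction,

$$\log\pi_s(U)=\frac{c_s}2+\int_0^s\langle vU^\top-m,dB\rangle .$$

The three martingales have quadratic variations $a$, $b$ and $c$. A continuous martingale $Z$ starting at $0$ satisfies

$$\Pr\big(\exists s:|Z_s|>\theta\langle Z\rangle_s/2+x\big)\le2e^{-\theta x}.$$

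Take $\theta=\ell^{-1/4}$ and $x=\sqrt\ell$. ∎

Since $M=Y\pi$, it follows that on $\mathcal E$, as $\ell\to\infty$,

$$a_s=b_s+c_s+o(\ell)\quad\text{whenever}\quad b_s+c_s=O(\ell).\tag{3}$$

## 4. Statistical tests

### 4.1. Student's test

Given a filter $w\in\mathbb R^N$, put $y=X^\top w$. Student's test rejects when

$$y_0^2>\tau\sum_{i=1}^Ly_i^2 .\tag{4}$$

### 4.2. Test based on the likelihood ratio

With $\zeta$ an independent uniform variable on $[0,1]$, put

$$p=\sigma\{u:f(Xu)>f(x_0)\}+\zeta\,\sigma\{u:f(Xu)=f(x_0)\}.$$

The rotation test $\varphi^*$ rejects when $p\le\alpha$. It compares the observation with all unit-norm combinations of the $L+1$ available series, and needs no further simulation of the noise. Its power under $\mathcal H_1$ is denoted by $P_{\rm DET}$.

## 5. Statistics under $\mathcal H_0$ and false alarm rate

The next statement is classical [6–8]. Below, $dO$ is the Haar probability on the $n\times n$ orthogonal matrices.

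**Proposition 3.** *A test is CFAR of level $\alpha$ if and only if $\int\varphi(XO)\,dO=\alpha$ for almost every $X$. In particular, $\varphi^*$ is CFAR of level $\alpha$. So is (4), whenever $w$ is a function of $XX^\top$ and $y\neq0$ almost surely.*

*Proof.* Under $\mathcal H_0$, $XO$ has the law of $X$, which proves sufficiency. Conversely, the integral is a function of $XX^\top$ with expectation $\alpha$ for all $\Sigma$. The null laws form an exponential family with natural statistic $XX^\top$ and an open parameter set. Completeness forces the integral to equal $\alpha$.

For fixed $X$, the value of $p$ at $XO$ is the randomized rank of $f(XOe_0)$ in its own distribution, so it is uniform. For (4), replacing $X$ by $XO$ leaves $w$ unchanged and replaces $y$ by $O^\top y$, whose direction is uniform. ∎

An error in $\Sigma_0$ or $Q$ can therefore affect the power of $\varphi^*$, but not its false alarm rate.

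## 6. Statistics under $\mathcal H_1$ and detection rate

### 6.1. The optimal power

**Lemma 4.** *The test $\varphi^*$ is most powerful among CFAR tests of level $\alpha$, and*

$$P_{\rm DET}=\mathbb E_{\Sigma_0}\max\Big\{\int\psi(u)f(Xu)\,d\sigma:\ 0\le\psi\le1,\ \int\psi\,d\sigma=\alpha\Big\}.\tag{5}$$

*In the setting of Sec. 3.2, every $\mathcal F_1$-measurable random set $V$ with $\sigma(V)\le\alpha$ satisfies*

$$\mathbb Q(U\in V)\le P_{\rm DET}.\tag{6}$$

*Proof.* The power of a test $\varphi$ is $\mathbb E_{\Sigma_0}\int\varphi(XO)f(XOe_0)\,dO$. Let $\psi(u)$ be the average of $\varphi(XO)$ given $Oe_0=u$. If $\varphi$ is CFAR, Proposition 3 gives $\int\psi\,d\sigma=\alpha$. The maximum in (5) is reached by placing $\psi$ on the largest values of $f(Xu)$, which is what $\varphi^*$ does.

For (6), note that $\mathbb Q(U\in V)=\mathbb E_{\mathbb P}\int_Vf(W_1u)\,d\sigma$. ∎

**Theorem 5 (main result).** *For every $\eta\in(0,1)$ there is $\alpha_0(\eta)>0$ such that, for all $\alpha\le\alpha_0(\eta)$ and all $L\ge1$, $N\ge1$, $\Sigma_0$ and $Q$,*

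$$\boxed{\;P_{\rm DET}\ \ge\ \Pr\big(\tau\chi^2_L\le2(1-\eta)\Lambda\big)-\eta\;}\tag{7}$$

*where $\Lambda$ has its law under $\mathcal H_1$ and $\chi^2_L$ is independent of it.*

We begin the proof with two reductions.

First, whitening allows us to take $\Sigma_0=\mathrm{Id}$. Both sides of (7) are continuous in $f$ for the Gaussian $L^1$ norm. For the left side this follows from (5). The probability on the right is the Gaussian mean of $fF(f)$ for a bounded continuous function $F$. Regular densities are dense, so we may assume $f$ regular and identify $\Lambda$ with $\log M_1(U)$.

Second, if the theorem failed for some $\eta$, it would fail along a sequence of problems with $\ell\to\infty$. Along a subsequence, either $\tau\to\infty$ or $\tau$ is bounded. In each case we prove (7) with the subtracted $\eta$ replaced by $o(1)$, which is a contradiction. Probabilities in the next two subsections refer to $\mathbb Q$.

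### 6.2. Few simulations: $\tau\to\infty$

By Lemma 1(c), $\ell=o(L\tau)$. Consider the $\mathcal F_1$-measurable $n\times n$ matrix

$$\Theta=\int_0^1m_s^\top\,dW_s,$$

and let $\hat u$ be a leading unit right singular vector. Put

$$V_1=\Big\{u:\pi_1(u)\ge\frac4{\eta\alpha}\Big\},\qquad V_2=\Big\{u:1-(\hat u\cdot u)^2\le\frac{1-\eta/2}{1+\tau}\Big\}.$$

Markov's inequality gives $\sigma(V_1)\le\eta\alpha/4$. Lemma 1(a) gives $\sigma(V_2)\le(1-\eta/2)^{1/2}\alpha\le(1-\eta/4)\alpha$. So (6) applies to $V_1\cup V_2$.

*Decomposition of $\Theta$.* Set

$$D_s=m_s-v_sU^\top,\qquad R_s=\int_0^sD^\top dB,\qquad z^\top=\int_0^1v^\top dW\,\Pi .$$

Since $dW=vU^\top ds+dB$ and $U^\top\Pi=0$,

$$\Theta\Pi=Uz^\top+R_1\Pi,\tag{8}$$

$$U^\top\Theta U=a_1+\int_0^1v\cdot DU\,ds+\int_0^1\langle vU^\top,dB\rangle+U^\top R_1U.\tag{9}$$

Given $U$ and the path $(W_sU)_s$, the integrand $v$ is fixed and $W\Pi$ is Brownian. Thus $z$ is conditionally $\mathcal N(0,a_1\Pi)$. We may therefore write $|z|^2=a_1\chi^2_L$, with $\chi^2_L$ independent of $\Lambda$.

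*The remainder.* On $\mathcal E\cap\{U\notin V_1\}$, Lemma 2 gives $c_1<3\ell$ for large $\ell$. Let $T$ be the first time $c$ reaches $3\ell$, or $1$ if it never does. Itô's isometry gives

$$\mathbb E\|R_T\|^2=n\,\mathbb Ec_T\le3n\ell=o(L^2\tau).$$

Hence, after discarding an event of probability $o(1)$, we have $\|R_1\|=o(L\sqrt\tau)$ on $\mathcal E\cap\{U\notin V_1\}$.

*Locating $U$.* Fix $\delta\in(0,1/e)$, and suppose in addition that

$$\delta L\le\chi^2_L\le2(1-\eta)\Lambda/\tau.\tag{10}$$

Then $2\Lambda\ge\delta L\tau\gg\ell$. Lemma 2 gives $a_1=(2+o(1))\Lambda$, and so $\|R_1\|=o(a_1/\sqrt\tau)$.

In (9), the second term is at most $\sqrt{a_1c_1}=o(a_1)$ in absolute value. The third equals $\Lambda-a_1/2=o(a_1)$. Thus the largest singular value $\lambda$ of $\Theta$ is at least $(1-o(1))a_1$.

We have $\lambda\hat u=\Theta^\top u'$ for a unit vector $u'$. By (8) and (10),

$$|\Pi\hat u|\le\frac{\|\Theta\Pi\|}{\lambda}\le\frac{\sqrt{a_1\chi^2_L}+o(a_1/\sqrt\tau)}{(1-o(1))a_1}\le\frac{\sqrt{1-\eta}+o(1)}{\sqrt\tau}.$$

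Since $|\Pi\hat u|^2=1-(\hat u\cdot U)^2$ and $\tau\to\infty$, eventually $U\in V_2$.

Chernoff's bound gives $\Pr(\chi^2_L<\delta L)\le(e\delta)^{L/2}\le\sqrt{e\delta}$. Therefore

$$P_{\rm DET}\ge\Pr\big(\tau\chi^2_L\le2(1-\eta)\Lambda\big)-\sqrt{e\delta}-o(1).$$

Letting $\delta\to0$ settles this case.

### 6.3. Many simulations: $\tau$ bounded

Lemma 1(c) now gives $\ell=O(L\tau)=O(L)$. In particular $L\to\infty$, so $\chi^2_L/L\to1$ in probability. The set $V=\{u:\pi_1(u)\ge1/\alpha\}$ has measure at most $\alpha$. By (6), and since $(1-\eta)(1+\eta)<1$, it suffices to prove

$$\mathbb Q\big(U\notin V,\ 2\Lambda\ge(1+\eta)L\tau\big)\to0.\tag{11}$$

We work on $\mathcal E\cap\{U\notin V\}$, where Lemma 2 gives $c_1\le2\ell+o(\ell)$.

Fix $\delta\in(0,1/2)$ and an integer $J$. Put

$$q=(1-\delta)L/2,\qquad h(t)=e^{t/(2q)}-1 .$$

Because $\ell=O(L)$, there is a constant $C$, independent of $\delta$ and $J$, such that $h\le C$ and $h'\le C/\ell$ on $[0,3\ell]$.

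*Cutting time into intervals.* For $0\le j\le J$, define the $\mathcal F$-stopping times

$$s_j=\inf\{s:b_s\ge j\delta\ell\}\wedge1 .$$

Call $j\ge1$ *complete* if $b_{s_j}=j\delta\ell$. For complete $j$, set

$$A_j=\frac1{\delta\ell}\int_{s_{j-1}}^{s_j}m_s^\top m_s\,ds,$$

and otherwise set $A_j=\mathrm{Id}/n$. Each $A_j$ is $\mathcal F_{s_j}$-measurable, positive semidefinite and of trace one. Let $r_j=U^\top A_jU$.

*An upper bound on $r_j$.* Since $\pi_{s_j}$ is the conditional density of $U$, Lemma 1(b) yields

$$\mathbb E_{\mathbb Q}\frac{(1-r_j)^{-q}}{\pi_{s_j}(U)}=\mathbb E_{\mathbb Q}\int(1-u^\top A_ju)^{-q}\,d\sigma\le\frac1\delta .$$

Outside an event of probability $o(1)$, all $J$ ratios are therefore at most $e^{\sqrt\ell}$. Lemma 2 and $\ell=O(q)$ then give

$$\frac1{1-r_j}\le1+h(c_{s_j})+o(1).\tag{12}$$

*A lower bound on $r_j$.* Let $j$ be complete, and let $\Delta$ denote increments over $[s_{j-1},s_j]$. Then $\Delta b=\delta\ell$ and, by (3), $\Delta a=\Delta b+\Delta c+o(\ell)$. The Cauchy–Schwarz inequality gives

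$$\Delta b+o(\ell)=\frac{\Delta a+\Delta b-\Delta c}2=\int_{s_{j-1}}^{s_j}v\cdot mU\,ds\le\sqrt{\Delta a\;r_j\,\Delta b}.$$

Squaring and dividing by $\Delta b$, we obtain

$$(1-r_j)\Delta b\le r_j\Delta c+o(\ell).\tag{13}$$

*Summation.* Combining (12) and (13),

$$\Delta b\le h(c_{s_j})\Delta c+o(\ell)\le\int_{c_{s_{j-1}}}^{c_{s_j}}h+\frac{C(\Delta c)^2}\ell+o(\ell).$$

As $\Delta b=\delta\ell$ and $h\ge0$, the quadratic term can be replaced by

$$\min\{\delta\ell,\ C(\Delta c)^2/\ell\}\le\sqrt{C\delta}\,\Delta c .$$

If $J'$ is the number of complete indices, summation gives

$$J'\delta\ell\le\int_0^{c_1}h+\sqrt{C\delta}\,c_1+o(\ell).$$

The right side is eventually at most $C'\ell$, with $C'$ independent of $\delta$ and $J$. Choose $J>C'/\delta$. Then $J'<J$, so $b_1<(J'+1)\delta\ell=O(\ell)$.

By Lemma 2 and (3), with implied constants independent of $\delta$,

$$2\Lambda=b_1+c_1+o(\ell)\le\int_0^{2\ell}e^{t/(2q)}dt+O(\sqrt\delta)\,\ell=L\big(e^{2\ell/L}-1\big)+O(\sqrt\delta)\,\ell .$$

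Lemma 1(c) bounds $L(e^{2\ell/L}-1)$ by $(1+\delta)L\tau+o(\ell)$. Since $\ell=O(L\tau)$, we get

$$2\Lambda\le\big(1+O(\sqrt\delta)\big)L\tau .$$

For small $\delta$ this proves (11), and completes the proof of Theorem 5. ∎

### 6.4. Sharpness

**Proposition 6.** *Let $Q=\frac12\mathcal N(\mu,\Sigma_0)+\frac12\mathcal N(-\mu,\Sigma_0)$ and $\rho=\mu^\top\Sigma_0^{-1}\mu$. For every $\eta>0$, each CFAR test of level $\alpha$ has power at most*

$$\Pr\big(\tau\chi^2_L\le2(1+\eta)\Lambda\big)+o(1)$$

*as $\rho\to\infty$, uniformly in $L$ and $\alpha$.*

*Proof.* Take $w=\Sigma_0^{-1}\mu/\sqrt\rho$ and $y=X^\top w$. Then $f(Xu)=e^{-\rho/2}\cosh(\sqrt\rho\,y\cdot u)$, so $\varphi^*$ is Student's test (4). Its power is $\Pr(\tau\chi^2_L<y_0^2)$. Both $y_0^2$ and $2\Lambda$ equal $\rho+O_P(\sqrt\rho)$. Apply Lemma 4. ∎

Thus (2) is the worst-case power function, including its shape at each fixed $L$.

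### 6.5. Arbitrary detectors

Practical pipelines include whitening, line removal and model selection, and are rarely likelihood ratios. The same law applies to them. Let $p_0:\mathbb R^N\to(0,1]$ be any p-value valid under the nominal model, meaning that $\Pr(p_0(x)\le t)\le t$ for $x\sim\mathcal N(0,\Sigma_0)$.

**Corollary 7.** *For every $\eta\in(0,1)$ there is $\alpha_1(\eta)>0$ with the following property. For $\alpha\le\alpha_1(\eta)$ and any $L,N,\Sigma_0,p_0$, there is a CFAR test $\varphi$ of level $\alpha$ such that, for almost every $x$,*

$$\mathbb E_{\Sigma_0}\varphi(x,x_1,\dots,x_L)\ge\Pr\Big(\tau\chi^2_L\le2(1-\eta)\log\frac1{p_0(x)}\Big)-\eta.\tag{14}$$

*Proof.* Put $\delta=\eta/3$, $\Lambda_0=\log(1/p_0)$ and $\kappa=2\delta^{-1}\log(1/\delta)$. Fix a density $f$, with law $Q$.

The nominal mean of $\delta p_0^{\delta-1}$ is at most $1$, so $Q(f\le\delta^2p_0^{\delta-1})\le\delta$. Outside this event, $\Lambda_0\ge\kappa$ implies $\Lambda\ge(1-2\delta)\Lambda_0$. Also, for small $\alpha$,

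$$\Pr(\tau\chi^2_L<2\kappa)\le\frac{\alpha}{\Pr(\chi_1^2>2\kappa)}\le\delta .$$

Since $1-\eta\le(1-\delta)(1-2\delta)$, Theorem 5 with parameter $\delta$ gives, under $Q$,

$$\Pr\big(\tau\chi^2_L\le2(1-\eta)\Lambda_0\big)\le\Pr\big(\tau\chi^2_L\le2(1-\delta)\Lambda\big)+2\delta\le P_{\rm DET}+\eta .$$

So for each $f$, some CFAR test satisfies (14) averaged over $x\sim Q$.

The CFAR tests of level $\alpha$ form a convex, weak-* compact subset of $L^\infty$. The averaged difference of the two sides of (14) is affine and continuous in each of $\varphi$ and $f$. Sion's minimax theorem [17] gives a single test for which this difference is nonnegative for all $f$. This is (14). ∎

One test therefore serves all signals at once. The argument proves its existence but does not construct it.

## 7. Application to sinusoids and numerical values

### 7.1. Arbitrary sampling, nominal covariance

Consider $K$ trial frequencies at arbitrary epochs. Let $E_k$ be the squared norm of the projection of the whitened observation on the span of the whitened sine and cosine at frequency $k$. Then

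$$p_0=\min\{1,\ K\exp(-\max_kE_k/2)\}$$

is a valid nominal p-value. A sinusoid $\mu$ at one of these frequencies, with $\rho=\mu^\top\Sigma_0^{-1}\mu$, gives $\max_kE_k\ge(\sqrt\rho+g)^2$ with $g$ standard Gaussian. Corollary 7 yields a CFAR test of power at least

$$\Pr\Big(\tau\chi^2_L\le(1-\eta)\big[(\sqrt\rho+g)^2-2\log K\big]\Big)-\eta .$$

Detection thus sets in by $\rho\approx2\log K+L\tau$, so the cost of the search and the cost of the unknown noise add. The standardized periodogram requires $\rho\approx2\gamma$. For $K=10^5$ and $\alpha=10^{-3}$:

| $L$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $2\gamma$, from (1) | 40 000 | 2 800 | 388 | 106 |
| $2\log K+L\tau$ | 1 022 | 190 | 70 | 44 |

The known-covariance value is $2\log(K/\alpha)\approx37$. These numbers evaluate leading-order formulas and are not finite-sample guarantees.

### 7.2. Even sampling, unknown spectrum

In the model of [1], no nominal covariance is needed. Let the noise be stationary, with absolutely summable autocovariance and a fixed unknown spectrum $S$ with $\inf S>0$. Take $N$ even and $\nu_k=k/N$ for $1\le k<N/2$.

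Let $Z_k\in\mathbb R^{2\times n}$ contain the orthonormal cosine and sine coefficients of all $n$ series at $\nu_k$. The following test applies Läuter's principle [7].

1. Let $\hat S_k$ be the mean of $\|Z_j\|^2/(2n)$ over the $\lceil\sqrt N\rceil$ indices $j\ne k$ nearest to $k$.
2. Choose $\hat k$ maximizing $\|Z_k\|^2/\hat S_k$.
3. Let $d$ be a leading unit eigenvector of $Z_{\hat k}Z_{\hat k}^\top$, and apply (4) to $y=Z_{\hat k}^\top d$.

**Proposition 8.** *This test is CFAR of level $\alpha$. Fix $L\ge1$ and $\eta>0$, and add to $x_0$ a sinusoid of amplitude $A$ at a Fourier frequency $\nu_{k_0}$, with*

$$\rho=\frac{NA^2}{2S(\nu_{k_0})}\ge(2+\eta)\log N .$$

*As $N\to\infty$, the power is $\Pr(\tau\chi^2_L\le\rho)+o(1)$, uniformly in $\alpha$.*

*Proof.* The filter depends only on $XX^\top$, so Proposition 3 applies.

Without signal, summability of the autocovariance implies that each column of $Z_k$ has covariance $S(\nu_k)\mathrm{Id}+o(1)$, uniformly in $k$. A union bound gives

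$$\max_k\|Z_k\|^2/S(\nu_k)\le(2+o_P(1))\log N .$$

Also, $\hat S_k^{1/2}$ is an $O(N^{-1/4})$-Lipschitz function of standard Gaussian variables. Gaussian concentration and the continuity of $S$ give $\max_k|\hat S_k/S(\nu_k)-1|=o_P(1)$.

The signal changes only $Z_{k_0}$. It leaves $\hat S_{k_0}$ unchanged and lowers the other $\hat S_k$ by at most $O_P(N^{-1/2})$. Moreover,

$$Z_{k_0}=\sqrt{\rho S(\nu_{k_0})}\,d_0e_0^\top+O_P(1)$$

for a deterministic unit vector $d_0$. Hence $\hat k=k_0$ with probability tending to one, and $d=\pm d_0+o_P(1)$.

Consequently $y_0^2/S(\nu_{k_0})=\rho(1+o_P(1))$, while $\sum_{i\ge1}y_i^2/S(\nu_{k_0})$ converges in law to $\chi^2_L$. The limit law is continuous, so the convergence of the power is uniform in $\tau$. ∎

At fixed $\alpha$ and with a single simulation, the required energy is therefore $(2+o(1))\log N$, where (1) requires order $N$.

## 8. Conclusion

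At small levels, an exact false alarm rate over all Gaussian covariances costs no more than it does in Student's problem. This holds for every signal model and every number of simulations, and it cannot be improved. In particular, the factor $K^{1/L}$ paid by the standardized periodogram is avoidable.

The general power bound is evaluated at a nominal covariance, and adaptation to an unknown one is proved here only in the setting of Sec. 7.2. The constant $\alpha_0(\eta)$ is not made explicit. As in [1], the simulations are assumed to have the same law as the observed noise.
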